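\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}

\title{Prediction Error Controls Parameter Error for Delay Embeddings and Randomized Learned Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ID-ODE infers the parameters of a dynamical system by learning a parameter-dependent velocity from labeled time series, and then minimizing the prediction error of a new series over the parameter. Its convergence theorem assumes affine dependence on the parameters, access to the full state, a vanishing time step, and a model that is accurate in value and derivative at inputs that training never visits. We remove all four assumptions by adding a frozen Gaussian field to the model. For every training set and every training algorithm, the parameter error is then bounded, with high probability, by a multiple of the prediction error at the true parameter alone. The multiple grows as a small power of the model's Lipschitz constant. Without the field the bound is false, even for a perfectly trained model. For almost every scalar observable of an identifiable $n$-dimensional system, the bound holds exactly when the delay vector has at least $n+1$ entries. With $K$ training trajectories of a $C^s$ system, drawn from a $D$-dimensional set, the method attains the optimal rate $K^{-s/D}$.
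\end{abstract}

\section{Introduction}

Many physical systems are known only through recordings taken at different settings of their controls. One would like to read off the setting from a new recording without first finding the equations. A model case is the Lorenz system,
\[
\dot x=\sigma(y-x),\qquad \dot y=x(\rho-z)-y,\qquad \dot z=xy-\beta z,
\]
where we are handed scalar time series labeled by $(\sigma,\rho,\beta)$ and must label a new one.

Lin, Wong, Martin, Osher and Eckhardt \cite{lin} proposed ID-ODE for this task. A network $F_\theta(z,\alpha)$ learns the velocity of the delay vector $z$ at the parameter $\alpha$. A new series receives the label for which the network predicts it best. Their convergence theorem \cite[Theorem 1, Corollary 2, Theorem 3]{lin} assumes that the vector field is affine in $\alpha$, that the full state is observed, that $\Delta t\to0$, and that the error of the network and its $\alpha$-derivative are small along the test trajectory for \emph{every} $\alpha$.

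The last assumption is the serious one. Training pairs each trajectory with its own label, while inference pairs the test trajectory with all labels. In delay coordinates, these mismatched inputs typically lie outside the set where data can occur, so no amount of data constrains the network there.

We therefore do not ask the model to be right at such inputs. We arrange for it to be wrong there, by adding a frozen random function whose values the learner sees only on the training set. This gives three results.
\begin{enumerate}
\item For any learner, the parameter error is at most a multiple of the prediction error at the true parameter (Theorem \ref{thm:main}). The parameters may enter nonlinearly and there is no time-step bias. A variant allows bounded noise (Theorem \ref{thm:noise}).
\item Under the identifiability condition of \cite{lin}, this bound applies to the full state with one delay. For almost every scalar observable it applies if and only if the delay vector has at least $n+1$ entries (Corollary \ref{cor:threshold}). Takens' theorem asks for $2n+1$.
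\item With a suitable learner, the whole procedure converges at the best rate available to any estimator (Theorems \ref{thm:rate} and \ref{thm:lower}).
\end{enumerate}

Section \ref{sec:related} reviews earlier work and Section \ref{sec:methods} describes the method. The results are stated in Section \ref{sec:analysis} and applied to concrete systems in Section \ref{sec:examples}. Appendix \ref{app} contains the proofs.

\section{Related Works}\label{sec:related}

When the equations are known, fitting them to estimated derivatives is well understood \cite{brunel,gk}. When the forward model is learned, the error bounds we know of for inverting it assume accuracy over all candidate parameters. In a boundary inverse problem, Burman, Larson, Larsson and Vallin \cite{burman} need no accuracy of derivatives. They keep uniform accuracy of values, and point out that training and validation errors do not certify it. Theorem \ref{thm:main} needs accuracy only at the true parameter. Ahmed and Yang \cite{ahmed} analyze a different estimator, a transformer that maps noisy full-state trajectories of a known family directly to parameters.

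On the side of identifiability, generic experiments \cite{sontag} and random features \cite{wieck} distinguish the parameters of analytic families, and invariant measures in delay coordinates determine a system up to conjugacy \cite{bmy}. These results do not concern learned models.

Delay embedding theory begins with \cite{takens,syc}. For a single map, the number of delays can be halved if one ignores a null set of states \cite{bgs}. \'Spiewak \cite{spiewak} shows that $n+1$ delays then give a local diffeomorphism at almost every point, which is our condition (R). The new part of Theorem \ref{thm:sep} is a linear separation from all other members of a family at once. Its proof adapts the rank-counting method of \cite{syc,bgs}.

Frozen random functions were introduced for reinforcement learning \cite{osband,burda}, and have been used to penalize unfamiliar inputs \cite{nikulin}. Ciosek et al.\ \cite{ciosek} observed that, at a fixed input, the mean squared error of any learner in fitting such a function is at least the posterior variance; see also \cite{zanger}. We start from this observation and combine it with covering and bump-function arguments from the theory of Gaussian fields \cite{pitt,xiao}. Finally, the exponent $s/D$ is familiar from noiseless regression \cite{kohler}. What we add is that the minimizer of the inference loss inherits it.

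\section{Methods}\label{sec:methods}

\subsection{The dynamical system}

We consider $\dot x=F(x,\alpha)$ with $x\in\R^n$ and $\alpha$ in a compact set $A\subset\R^m$. We observe $h(x)$, which may be a scalar or a vector. Both $F$ and $h$ are unknown and at least $C^1$. We take them to be globally defined, with complete flows $\varphi^t_\alpha$. Only a compact region matters, so this can be arranged by a cutoff. Unmarked norms are Euclidean.

\subsection{Data preprocessing: Delay windows}

Fix a lag $\tau>0$, a time step $\Delta t>0$ and an integer $d\ge1$. The \emph{window} starting at $x$ and its velocity are
\[
\Phi_\alpha(x)=\big(h(x),h(\varphi^\tau_\alpha x),\dots,h(\varphi_\alpha^{(d-1)\tau}x)\big)\in\R^p,
\qquad
V_\alpha(x)=\frac{\Phi_\alpha(\varphi_\alpha^{\Delta t}x)-\Phi_\alpha(x)}{\Delta t}.
\]
All training and test windows start in a compact set $X\subset\R^n$. Thus every correctly labeled window lies in
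\[
\cM=\{(\Phi_\alpha(x),\alpha):x\in X,\ \alpha\in A\}.
\]
The test trajectory $x(t)$ has parameter $\alpha_0\in A$. For times $0\le t_1<\dots<t_N\le T$ we write
\[
x_k=x(t_k),\qquad z_k=\Phi_{\alpha_0}(x_k),\qquad v_k=V_{\alpha_0}(x_k).
\]

\subsection{The Learning Stage: Training around a frozen field}

A \emph{prior} is a centered Gaussian field $W:\R^{p+m}\to\R^p$ with continuous paths and i.i.d.\ components, whose reproducing kernel Hilbert space $H$ contains $C_c^\infty$. It is independent of all data. Mat\'ern fields are examples, since for them $H$ is a Sobolev space.

The training data are a finite set of inputs $\cS\subset\cM$ together with their velocities. The model is
\begin{equation}\label{eq:model}
F_\theta=f_\theta+W.
\end{equation}
A \emph{learner} is any measurable rule that produces a continuous function $f_\theta$ from the training data, the values of $W$ on $\cS$, and independent randomness. For instance, $f_\theta$ may be a network of any architecture, trained by any optimizer so that $F_\theta$ fits the velocities.

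In the tangent-kernel limit of infinite width \cite{lee}, the original ID-ODE already has the form \eqref{eq:model}. There $W$ is the randomly initialized network, and each gradient step depends only on the residuals on $\cS$. Theorem \ref{thm:main} uses $W$ only on a ball containing all inputs. On a ball, the space $H$ of a ReLU network with one hidden layer and Gaussian weights and biases contains all smooth functions \cite{bach}.

\subsection{The Inference Stage: Minimizing over the parameter}

The estimate $\hat\alpha$ minimizes
\[
\ell(\alpha)=\Big(\frac1N\sum_{k=1}^N\|v_k-F_\theta(z_k,\alpha)\|^2\Big)^{1/2}
\]
over $A$. Note that $\ell(\alpha_0)$ is the ordinary prediction error on a correctly labeled trajectory, the quantity that validation measures. It includes the error made in fitting $W$. To cover approximate minimizers too, we set
\[
\rad(\varepsilon)=\sup\{\|\alpha-\alpha_0\|:\alpha\in A,\ \ell(\alpha)\le\varepsilon\},\qquad \sup\emptyset=0 .
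\]
If $\hat\alpha$ minimizes $\ell$ to within $\gamma$, then $\|\hat\alpha-\alpha_0\|\le\rad(\ell(\alpha_0)+\gamma)$.

\section{Analysis}\label{sec:analysis}

\subsection{Perfect training is not enough}\label{sec:counter}

The natural identifiability condition for the full state is the following.
\begin{itemize}
\item[(I)] On $[0,T]$, we have $F(x(\cdot),\alpha)\not\equiv F(x(\cdot),\alpha_0)$ for each $\alpha\in A\setminus\{\alpha_0\}$, and $\partial_\alpha F(x(\cdot),\alpha_0)a\not\equiv0$ for each $a\ne0$.
\end{itemize}
For affine $F$ this is exactly the invertibility hypothesis of \cite[Theorem 1]{lin}. By compactness (see Section \ref{app:excite}), it implies $\|F(x(\cdot),\alpha)-F(x(\cdot),\alpha_0)\|_{L^2}\ge c\|\alpha-\alpha_0\|$. Suppose, in the full-state setting of \cite{lin}, that the model has $L^2$ error at most $e$ along the test trajectory for all $\alpha$. The triangle inequality then gives $\|\hat\alpha-\alpha_0\|\le C(\Delta t+e)$. This routine argument removes affinity and the condition on derivatives. It cannot remove the words ``for all $\alpha$''.

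To see why, observe $u$ in the oscillator $\ddot u=-\alpha^2u$, with $A\subset(0,\pi/\tau)$, $0\notin X$ and $d=4$. Every window $z=(u_0,u_1,u_2,u_3)$ satisfies
\[
2\cos(\alpha\tau)=\frac{u_1(u_0+u_2)+u_2(u_1+u_3)}{u_1^2+u_2^2}.
\]
So $\alpha=a(z)$ on $\cM$ for a smooth function $a$. Each $\Phi_\alpha$ is a linear embedding, so there is a smooth exact velocity $G(z,\alpha)$. But $G(z,a(z))$ is also exact on all of $\cM$, and it ignores its parameter input. Its inference loss is identically zero.

There is a second obstacle. The equivalence of the delay and full-state problems in \cite[Theorem 5]{lin} is proved for a reconstruction map that does not depend on $\alpha$. In general $\Phi_\alpha$ does depend on $\alpha$, and the equivalence can fail. In the predator--prey system $\dot x=\alpha x-\beta xy$, $\dot y=\delta xy-\gamma y$, replacing $(y,\beta)$ by $(cy,\beta/c)$ leaves the prey series unchanged, although the full state determines $\beta$.

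\subsection{Prediction error controls parameter error}

Let $\rho_k(\alpha)=\dist(z_k,\Phi_\alpha(X))$. This measures how far the $k$th test window is from anything the parameter $\alpha$ can produce. We use two conditions, which are verified in Section \ref{sec:delays}.
\begin{itemize}
\item[(R)] \emph{Regularity.} The $z_k$ are distinct. Each $x_k$ is interior to $X$ and is the only point of $X$ that $\Phi_{\alpha_0}$ maps to $z_k$. Each $D_x\Phi_{\alpha_0}(x_k)$ is injective.
\item[(S$_J$)] \emph{Separation.} There is $\kappa>0$ such that, for each $\alpha\in A$, at least $J$ windows satisfy $\rho_k(\alpha)\ge\kappa\|\alpha-\alpha_0\|$.
\end{itemize}
Neither condition requires any $\Phi_\alpha$ to be an embedding.

\begin{theorem}[Any learner]\label{thm:main}
Let $F$ and $h$ be smooth, and suppose that {\rm(R)} and {\rm(S$_J$)} hold with $Q=Jp>m$. There is a constant $C$, independent of the training set and the learner, such that for all $L,\lambda\ge1$ and $\gamma\ge0$,
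\begin{equation}\label{eq:main}
\Prob\big(\ell\text{ is $L$-Lipschitz and }\rad(\varepsilon)>\lambda\varepsilon\big)\le C\,L^m\lambda^{m-Q},
\qquad \varepsilon=\ell(\alpha_0)+\gamma .
\end{equation}
The same bound holds for every deterministic $\varepsilon\ge0$.
\end{theorem}

See Section \ref{app:main} for the proof. In particular, except with probability $\eta$, every minimizer of an $L$-Lipschitz loss satisfies
\[
\|\hat\alpha-\alpha_0\|\le C'\,(L^m/\eta)^{1/(Q-m)}\,\ell(\alpha_0).
\]
The deterministic version certifies the output of any optimizer: a point with small loss is unlikely to be far from $\alpha_0$. The proof needs (R) and (S$_J$) only for a subfamily of the test windows.

The idea is that the learner has not seen $W$ off $\cM$. At distance $r$ from $\alpha_0$, the residual therefore keeps $Q$ Gaussian degrees of freedom of size $r$, and the $m$ coordinates of $\alpha$ are too few to cancel them.

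The field cannot be dropped. In the oscillator example, distinct interior test states satisfy (R), and (S$_N$) holds because $a$ is Lipschitz on bounded sets. Separation cannot be dropped either.

\begin{theorem}[Converse]\label{thm:converse}
Suppose the $z_k$ are distinct, {\rm(S$_1$)} fails, and $W$ has locally Lipschitz paths. Then there is $L$ such that, for every $\lambda\ge1$, some training set and learner make the probability in \eqref{eq:main}, with $\gamma=0$, at least $1/2$.
\end{theorem}

This is proved in Section \ref{app:converse}. So for smooth systems satisfying (R), such priors, and $p>m$, the bound \eqref{eq:main} with $Q=p$ is equivalent to (S$_1$).

\subsection{Measurement error}

Noisy training inputs leave $\cM$, and could reveal how a smooth prior varies across it. A rough prior prevents this. We call $\ell$ \emph{$(L,\varepsilon)$-steady} if $|\ell(\alpha)-\ell(\alpha')|\le\varepsilon$ whenever $\|\alpha-\alpha'\|\le\varepsilon/L$.

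\begin{theorem}[Bounded noise]\label{thm:noise}
Let $W$ be the Mat\'ern prior of order one, so that $H$ is the Sobolev space of order $1+(p+m)/2$. Suppose the $z_k$ are distinct and {\rm(S$_J$)} holds with $Q=Jp>m$. Let each training and test window be displaced by at most $\zeta$, and let the velocities be altered arbitrarily, all independently of $W$. Train the model and form $\ell$ with these data. Then for $L,\lambda\ge1$, $\gamma>0$ and $\varepsilon=\ell(\alpha_0)+\gamma$,
\[
\Prob\big(\ell\text{ is $(L,\varepsilon)$-steady and }\rad(\varepsilon)>\max(\lambda\varepsilon,C\zeta)\big)\le C\,L^m\lambda^{m-Q},
\]
where $C$ does not depend on the noise, the training set or the learner.
\end{theorem}

The proof, in Section \ref{app:noise}, uses neither (R) nor smoothness beyond $C^1$. This prior has local modulus of continuity $O(r\log(1/r))$. For a Lipschitz network and small $\varepsilon$, steadiness therefore adds only a term of order $\log(1/\varepsilon)$ to $L$.

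\subsection{The number of delays}\label{sec:delays}

We now derive (R) and (S$_J$) from a condition on the state alone. A parameter $\alpha$ \emph{excites} window $k$ if $\varphi^\tau_\alpha x_k\ne\varphi^\tau_{\alpha_0}x_k$. A direction $a\in\R^m$ excites it if $\partial_\alpha\varphi^\tau_{\alpha_0}(x_k)a\ne0$.
\begin{itemize}
\item[(E$_J$)] Every $\alpha\in A\setminus\{\alpha_0\}$ and every direction $a\ne0$ excites at least $J$ windows.
\end{itemize}
``Almost every scalar observable'' means $h=h_0+P$, where the $C^1$ function $h_0$ is fixed arbitrarily and $P$ is Lebesgue-almost any polynomial of degree at most $2d(2m+1)$.

\begin{theorem}[Separation]\label{thm:sep}
Suppose the $x_k$ are interior to $X$, and $x(t)$ visits no state twice on $[0,T+(d-1)\tau]$.
\begin{enumerate}
\item[(a)] If $h$ is the identity, $d\ge2$ and {\rm(E$_J$)} holds, then {\rm(R)} and {\rm(S$_J$)} hold.
\item[(b)] If $d\ge n+1$ and {\rm(E$_{d(J+2m)}$)} holds, then {\rm(R)} and {\rm(S$_J$)} hold for almost every scalar observable.
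\item[(c)] If $d\le n$ and $\alpha_0$ is not isolated in $A$, then for almost every scalar observable the $z_k$ are distinct and {\rm(S$_1$)} fails.
\end{enumerate}
\end{theorem}

Nothing is assumed about the other orbits of the family, so it may pass through bifurcations.

\begin{proposition}\label{prop:excite}
Suppose {\rm(I)} holds and the $t_k$ are the multiples of $\Delta t$ in $[0,T]$. There are $\tau_0,\Delta_0>0$ such that {\rm(E$_J$)} holds whenever $\tau\le\tau_0$ and $\Delta t\le\Delta_0/J$.
\end{proposition}

The proofs are in Sections \ref{app:sep} and \ref{app:excite}. Combining them with Theorems \ref{thm:main} and \ref{thm:converse} gives the following.

\begin{corollary}[Sharp threshold]\label{cor:threshold}
Assume the standing hypotheses of Theorem \ref{thm:sep} and Proposition \ref{prop:excite}. Let $F$ and $h_0$ be smooth, let $\alpha_0$ not be isolated in $A$, and let $W$ have locally Lipschitz paths. Fix $J>m$, $\tau\le\tau_0$ and $\Delta t\le\Delta_0/(d(J+2m))$. For the full state, the conclusion of Theorem \ref{thm:main} holds if $d\ge2$. For almost every scalar observable, it holds if and only if $d\ge n+1$.
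\end{corollary}

The time step is fixed here and contributes no error term. The ``only if'' concerns guarantees that are uniform over learners. It does not exclude identification from shorter windows by other means.

\subsection{Convergence in the number of training trajectories}

We next bound the prediction error as well, so that no assumption on the trained model remains. Draw the initial states and parameters of $K$ training trajectories and one test trajectory independently from a law $\pi$, and take windows at the same times $t_k$ on each. Suppose the support of $\pi$ can be covered by $C\delta^{-D}$ balls of radius $\delta$ for all $\delta\le1$, where $D>0$. No density is required. One can always take $D=n+m$. If all trajectories share an initial state, as in the simulations of \cite{lin}, one can take $D=m$.

Fix an integer $s\ge1$, and let $\|\cdot\|_{C^s}$ be the supremum of all derivatives up to order $s$ on $\R^{p+m}$. We use Fefferman's theorem \cite{fefferman}: there is $C_E=C_E(s,p+m)\ge1$ such that every finite set $\cS\subset\R^{p+m}$ has a \emph{linear} extension operator $\cE_\cS$ with
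\[
(\cE_\cS g)|_\cS=g|_\cS,\qquad \|\cE_\cS g\|_{C^s}\le C_E\|g\|_{C^s},
\]
where $\cE_\cS g$ depends only on $g|_\cS$. (After doubling $C_E$, an operator for one set can be perturbed to serve all nearby sets of the same size, so the choice can be made measurable.)

The learner has a tuning constant $B\ge1$. Take a smooth partition of unity $(\chi_j)$ made of lattice translates of one function whose support has diameter at most $1/B$. Let $U_j$ be the closed $1/B$-neighborhood of the support of $\chi_j$. Let $f_j$ be the extension by $\cE_{\cS\cap U_j}$ of the training velocities in $U_j$. If these velocities conflict, or the extension has norm above $B$, set $f_j=0$ instead. The model is
\begin{equation}\label{eq:learner}
F_\theta=\sum_j\chi_jf_j-\cE_\cS W+W .
\end{equation}
We take a prior with $C^s$ paths and $\|W\|_{C^s}<\infty$, such as a Mat\'ern field of order above $s$ multiplied by $e^{-\|\cdot\|^2}$.

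\begin{theorem}[Rate]\label{thm:rate}
Let $F$ and $h$ be $C^s$. Suppose {\rm(R)} and {\rm(S$_J$)}, with $Jp>m$, hold for $\pi$-almost every test trajectory. For every $\eta>0$ and all sufficiently large $B$, there is $C$ such that for all $K\ge1$, with probability at least $1-\eta$, every minimizer of $\ell$ for the model \eqref{eq:learner} satisfies
\[
\|\hat\alpha-\alpha_0\|\le C K^{-s/D}.
\]
\end{theorem}

If the hypotheses of Theorem \ref{thm:sep}(b) hold $\pi$-almost surely, Fubini's theorem shows that this applies to almost every scalar observable with $d=n+1$.

\begin{theorem}[Optimality]\label{thm:lower}
Let $D\ge m$ be an integer and let $a_K>0$ tend to zero. For every sequence of estimators there are a $C^s$ system and a law $\pi$ satisfying the hypotheses of Theorem \ref{thm:rate}, with the full state observed, such that
\[
\limsup_{K\to\infty}\Prob\big(\|\hat\alpha-\alpha_0\|>a_KK^{-s/D}\big)\ge\tfrac18 .
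\]
\end{theorem}

These two theorems are proved in Sections \ref{app:rate} and \ref{app:lower}.

\section{Examples}\label{sec:examples}

We check (I) for three systems studied numerically in \cite{lin}. Corollary \ref{cor:threshold} then applies to their non-periodic trajectories.

\subsection{Systems affine in the parameters}

For the Lorenz system with positive parameters, $\partial_\alpha F=\operatorname{diag}(y-x,\,x,\,-z)$. By the equations and the analyticity of solutions, one of these entries vanishes identically only at an equilibrium or on the $z$-axis. So (I) holds on every other trajectory, and four entries of almost any scalar observable suffice. For Lorenz96, $\partial_\alpha F=(1,\dots,1)^\top$, so (I) always holds. In dimension four, five entries suffice.

\subsection{The compound double pendulum}

With mass $M$ and length $l$, the equations in \cite{lin} have the form $F=(Ml^2)^{-1}F_1+Ml\,F_2$. The angular components of $F_2$ vanish, and its momentum components are nonzero multiples of $\sin\theta_1$ and $\sin\theta_2$. On a non-stationary trajectory the angles are not both constant. Hence $F_2\not\equiv0$, and the angular components of $F_1$ do not vanish identically. So $F_1$ and $F_2$ are linearly independent along the trajectory. Since $(M,l)\mapsto((Ml^2)^{-1},Ml)$ is a diffeomorphism of the positive quadrant, (I) holds. One delay of the full state suffices, as do five entries of almost any scalar observable.

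\section{Conclusion}

With a frozen random field, ID-ODE infers parameters about as accurately as it predicts correctly labeled data, however the model was trained. We found the exact number of delays for which this holds, and the optimal rate in the number of trajectories.

Several questions remain. The constants depend on the test windows and are not explicit. We do not treat finite networks without the added field, or prove that gradient descent reaches a global minimum. The optimal rate is obtained with an interpolation scheme as the learner. Theorem \ref{thm:noise} gives stability under noise but does not average the noise out. Finally, a particular sensor can be exceptional, as the prey coordinate shows.

\appendix
\section{Proof of Theorems}\label{app}

\subsection{Three lemmas}

\begin{lemma}[Variance]\label{lem:var}
Let $w$ be a component of $W$, and let $\mu$ be a finite linear combination of point evaluations. For any finite family $\psi_i\in H$, not all zero,
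\[
\Var\mu(w)\ge\frac{\sum_i\mu(\psi_i)^2}{\sum_i\|\psi_i\|_H^2}.
\]
If the $\psi_i$ vanish on a finite set $\cS'$, the same bound holds for the conditional variance given $w|_{\cS'}$.
\end{lemma}

\begin{proof}
The variance is the squared norm of $\mu$ as a functional on $H$. So $\mu(\psi_i)^2\le\|\psi_i\|_H^2\Var\mu(w)$, and we sum over $i$. The conditional variance equals $\Var(\mu-\nu)(w)$ for some combination $\nu$ of evaluations on $\cS'$, and $\nu(\psi_i)=0$.
\end{proof}

\begin{lemma}[Covering]\label{lem:cover}
Let $Q=Jp>m$, and let the test data and the numbers $c,\varepsilon>0$, $r_0\ge0$ be deterministic. Suppose that for every $\alpha\in A$ with $r=\|\alpha-\alpha_0\|>r_0$ there is a set $\cK$ of $J$ windows such that $(F_\theta(z_k,\alpha))_{k\in\cK}$ is Gaussian with covariance at least $c^2r^2I_Q$. Then for $L,\lambda\ge1$,
\[
\Prob\big(\ell\text{ is $(L,\varepsilon)$-steady and }\rad(\varepsilon)>\max(\lambda\varepsilon,r_0)\big)
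\le 2\cdot5^m\big(2\sqrt N/c\big)^QL^m\lambda^{m-Q}.
\]
\end{lemma}

\begin{proof}
The Gaussian vector has density at most $(2\pi c^2r^2)^{-Q/2}$. If $\ell(\alpha)\le u$, it lies in a fixed cube of side $2\sqrt Nu$. Hence
\[
\Prob(\ell(\alpha)\le u)\le\big(\sqrt Nu/(cr)\big)^Q.
\]
For $j\ge0$, let $A_j$ be the set of $\alpha\in A$ with $r>r_0$ and $2^j\lambda\varepsilon<r\le2^{j+1}\lambda\varepsilon$. Choose a maximal $\varepsilon/L$-separated subset of $A_j$. Comparing volumes, it has at most $(1+2^{j+2}\lambda L)^m\le(5\cdot2^j\lambda L)^m$ points. On the event in question, $\ell\le2\varepsilon$ at one of the chosen points. Its probability is therefore at most
\[
\sum_{j\ge0}(5\cdot2^j\lambda L)^m\Big(\frac{2\sqrt N}{c\,2^j\lambda}\Big)^Q ,
\]
and $\sum_j2^{j(m-Q)}\le2$.
\end{proof}

\begin{lemma}[Functions that vanish on all possible data]\label{lem:probe}
Let $F$ and $h$ be $C^s$, $1\le s\le\infty$, and assume {\rm(R)} and {\rm(S$_J$)}.
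\begin{enumerate}
\item[(i)] There are $c>0$ and finitely many $\psi_i\in C_c^s(\R^{p+m})$, vanishing on $\cM$, with the following property. For each $\alpha\in A$ there is a set $\cK$ of $J$ windows such that
\begin{equation}\label{eq:probe}
\sum_i\Big(\sum_{k\in\cK}b_k\psi_i(z_k,\alpha)\Big)^2\ge c^2\|\alpha-\alpha_0\|^2\|b\|^2\qquad\text{for all }b\in\R^\cK .
\end{equation}
\item[(ii)] For each $k$ there is $G_k\in C_c^s$ such that $G_k(\Phi_\alpha(x),\alpha)=V_\alpha(x)$ for all $(x,\alpha)\in X\times A$ with $(\Phi_\alpha(x),\alpha)$ close enough to $(z_k,\alpha_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose disjoint open balls $O_k\ni z_k$, and fix $k$. Take a linear map $\Pi:\R^p\to\R^n$ with $\Pi D_x\Phi_{\alpha_0}(x_k)$ invertible. Apply the inverse function theorem to $(x,\alpha)\mapsto(\Pi\Phi_\alpha(x),\alpha)$. This gives a $C^s$ map $\Gamma$, defined near $(z_k,\alpha_0)$ and with values in $X$, such that
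\[
\Gamma(\Phi_\alpha(x),\alpha)=x
\]
for $(x,\alpha)$ near $(x_k,\alpha_0)$. Now $X\times A$ is compact and $x_k$ is the only preimage of $z_k$. So there is a neighborhood $U\subset O_k\times\R^m$ of $(z_k,\alpha_0)$ such that this identity holds for \emph{all} $(x,\alpha)\in X\times A$ with $(\Phi_\alpha(x),\alpha)\in U$.

Let $\chi\in C_c^\infty(U)$ equal one on the ball of radius $r_1>0$ about $(z_k,\alpha_0)$. Then $G_k=\chi\,V_\alpha(\Gamma(z,\alpha))$ proves (ii).

The $p$ components of $\chi\,\big(z-\Phi_\alpha(\Gamma(z,\alpha))\big)$ vanish on $\cM$. Since $\Gamma$ takes values in $X$, this vector has norm at least $\rho_k(\alpha)$ at $(z_k,\alpha)$ when $\|\alpha-\alpha_0\|<r_1$. Next, the set
\[
\{(z_k,\alpha):\alpha\in A,\ \rho_k(\alpha)\ge\kappa r_1\}
\]
is compact and disjoint from $\cM$. Add one smooth function that equals one on this set and has compact support in $(O_k\times\R^m)\setminus\cM$.

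As $A$ is bounded, the squares of these $p+1$ functions sum to at least $c^2\|\alpha-\alpha_0\|^2$ at $(z_k,\alpha)$ whenever $\rho_k(\alpha)\ge\kappa\|\alpha-\alpha_0\|$. They vanish at $(z_{k'},\alpha)$ for $k'\ne k$. Collect the functions for all $k$, and take $\cK$ from (S$_J$). No cross terms appear in \eqref{eq:probe}, which proves (i).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Fix the training data and the learner's own randomness, which are independent of $W$. Condition on the values of $W$ on
\[
\cS'=\cS\cup\{(z_k,\alpha_0):1\le k\le N\}\subset\cM .
\]
Then $f_\theta$ and $\varepsilon$ are deterministic, and $W$ is still Gaussian with independent components.

The functions of Lemma \ref{lem:probe}(i) are in $C_c^\infty\subset H$ and vanish on $\cS'$. Apply Lemma \ref{lem:var} to $\mu(g)=\sum_{k\in\cK}b_kg(z_k,\alpha)$. By \eqref{eq:probe}, the hypothesis of Lemma \ref{lem:cover} holds with $r_0=0$ and the constant $c/(\sum_i\|\psi_i\|_H^2)^{1/2}$. This constant depends on neither $\cS$ nor the learner. An $L$-Lipschitz loss is $(L,\varepsilon)$-steady, so \eqref{eq:main} holds conditionally when $\varepsilon>0$.

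If $\varepsilon=0$, note that $\rad(0)>0$ implies $\rad(1/j)>\lambda/j$ for all large $j$. The bound at the levels $1/j$ and Fatou's lemma cover this case. Taking expectations finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:converse}}\label{app:converse}

\begin{proof}
Choose $L_0\ge1$ so that, with probability at least $1/2$, $W$ is $L_0$-Lipschitz on a ball containing $\cM$ and all the sets $\{z_k\}\times A$. Since (S$_1$) fails, there are $\alpha_1\in A$ with $r=\|\alpha_1-\alpha_0\|>0$ and points $q_k=(z_k',\alpha_1)\in\cM$ with $\|z_k'-z_k\|\le r/(2\lambda L_0)$ for all $k$.

Let $\cS$ consist of the $q_k$ and the $(z_k,\alpha_0)$, and fix a unit vector $e\in\R^p$. As the $z_k$ are distinct, the learner can return a smooth function with
\[
f_\theta(z_k,\alpha)=v_k-W(q_k)+\frac{\langle\alpha_1-\alpha,\alpha_1-\alpha_0\rangle}{r^2}
\Big[W(q_k)-W(z_k,\alpha_0)+\frac{r}{2\lambda}e\Big].
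\]
Then $\ell(\alpha_0)=r/(2\lambda)$, and the residuals at $\alpha_1$ are $W(z_k,\alpha_1)-W(q_k)$. On the event above, $\ell(\alpha_1)\le r/(2\lambda)$, and so $\rad(\ell(\alpha_0))\ge r>\lambda\ell(\alpha_0)$. On the same event the bracket has norm at most $(L_0+1)r$, so $\ell$ is $(2L_0+1)$-Lipschitz.
\end{proof}

\subsection{Proof of Theorem \ref{thm:noise}}\label{app:noise}

\begin{proof}
Write $\tilde z_k$ for the displaced test windows. Condition as in Section \ref{app:main}, with $\cS'$ now made of the displaced training inputs and the $(\tilde z_k,\alpha_0)$. All its points are within $\zeta$ of $\cM$.

Let $L_\Phi$ be a Lipschitz constant of $\Phi$ on $X\times A$. For $(y,\beta)\in X\times A$,
\[
\rho_k(\alpha)\le\|z_k-\Phi_\beta(y)\|+L_\Phi\|\alpha-\beta\|.
\]
Thus the $J$ windows from (S$_J$) satisfy $\dist((z_k,\alpha),\cM)\ge c_1r$, where $r=\|\alpha-\alpha_0\|$ and $c_1=\kappa/(1+L_\Phi)$. Decrease $c_1$ so that the $z_k$ are also at least $c_1\diam A$ apart. If $r>r_0:=4\zeta/c_1$, the $J$ points $(\tilde z_k,\alpha)$ are then farther than $r'=c_1r/2$ from $\cS'$ and from each other.

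Take a smooth $\chi$ supported in the unit ball with $\chi(0)=1$, and put
\[
\psi_k=r'\chi\big((\,\cdot-(\tilde z_k,\alpha))/r'\big).
\]
It equals $r'$ at its own point and vanishes on $\cS'$ and at the other $J-1$ points. A change of variables in the Fourier transform gives
\[
\|\psi_k\|_H^2\le C\int(r'^2+\|\omega\|^2)^{1+(p+m)/2}|\hat\chi(\omega)|^2\,d\omega ,
\]
which is bounded for $r\le\diam A$. Lemma \ref{lem:var} gives conditional covariance at least $c^2r^2I_Q$, and Lemma \ref{lem:cover} applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sep}}\label{app:sep}

We use a standard dimension count, as in \cite{syc}.

\begin{lemma}\label{lem:null}
Let a matrix $M(y)$ and a vector $b(y)$ be $C^1$ functions of $y\in\R^e$. Suppose $\operatorname{rank}M(y)>e$ on a set $Y$. Then almost no vector $c$ solves $M(y)c=b(y)$ for any $y\in Y$.
\end{lemma}

\begin{proof}
Let $c$ range over $\R^q$. On the open set where a given minor of size $e+1$ is nonzero, the equations express $e+1$ coordinates of $c$ as $C^1$ functions of $y$ and the other coordinates. So the solutions lie in finitely many $C^1$ images of open subsets of $\R^{q-1}$.
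\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sep}]
\emph{Step 1: reduction.} We claim that (S$_J$) follows from (R) and these two statements:
\begin{itemize}
\item[(G)] for each $\alpha\in A\setminus\{\alpha_0\}$, at least $J$ windows have $z_k\notin\Phi_\alpha(X)$;
\item[(L)] for each $a\ne0$, at least $J$ windows have $\partial_\alpha\Phi_{\alpha_0}(x_k)a\notin\operatorname{range}D_x\Phi_{\alpha_0}(x_k)$.
\end{itemize}
Suppose (S$_J$) fails. After passing to a subsequence, there are a fixed set of $N-J+1$ windows and a convergent sequence $\alpha_i\ne\alpha_0$ such that $\rho_k(\alpha_i)=o(\|\alpha_i-\alpha_0\|)$ for these windows. A limit other than $\alpha_0$ contradicts (G).

So $\alpha_i\to\alpha_0$, and we may assume $(\alpha_i-\alpha_0)/\|\alpha_i-\alpha_0\|\to a$. For one of these windows, let $y_i\in X$ attain the distance $\rho_k(\alpha_i)$. By (R) and compactness, $y_i\to x_k$. Therefore
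\[
D_x\Phi_{\alpha_0}(x_k)(y_i-x_k)+\partial_\alpha\Phi_{\alpha_0}(x_k)(\alpha_i-\alpha_0)=o(\|y_i-x_k\|+\|\alpha_i-\alpha_0\|).
\]
Injectivity gives $\|y_i-x_k\|=O(\|\alpha_i-\alpha_0\|)$. Dividing by $\|\alpha_i-\alpha_0\|$ shows that $\partial_\alpha\Phi_{\alpha_0}(x_k)a$ lies in the range of $D_x\Phi_{\alpha_0}(x_k)$. This holds for $N-J+1$ windows, contradicting (L).

\emph{Step 2: part (a).} The first two blocks of $\Phi_\alpha(x)$ are $x$ and $\varphi_\alpha^\tau x$. The first gives (R). Together they show that every excited window counts toward (G) or (L).

\emph{Step 3: regularity and part (c).} Write $x_{k,j}=\varphi_{\alpha_0}^{j\tau}x_k$ for $0\le j<d$. Polynomials of the given degree can take arbitrary values at $2d(2m+1)$ distinct points, and arbitrary gradients at $d(2m+1)$ distinct points. All equations below are affine in the coefficients of $P$, and ranks refer to these coefficients.

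For almost every $P$, the function $h$ takes different values at any two different points among the $x_{k,j}$. In particular the $z_k$ are distinct. The rows $\nabla h(x_{k,j})^\top D_x\varphi^{j\tau}_{\alpha_0}(x_k)$ of $D_x\Phi_{\alpha_0}(x_k)$ can be prescribed freely. So this matrix has rank $\min(d,n)$ outside a proper algebraic set of $P$.

If $d\le n$, the implicit function theorem now gives $\rho_k(\alpha)=0$ for all $k$ and all $\alpha$ near $\alpha_0$. This proves (c).

From now on $d\ge n+1$. Consider the equation $\Phi_{\alpha_0}(y)=z_k$ with $y\ne x_k$. For all but finitely many $y$, none of the points $\varphi^{j\tau}_{\alpha_0}y$ is among the $x_{k,i}$. For such $y$ the equations have rank $d>n$, and Lemma \ref{lem:null} applies. For each remaining $y$, we have $h(y)\ne h(x_k)$ for almost every $P$. This proves (R).

\emph{Step 4: disjoint windows.} Color window $k$ by $\lfloor t_k/\tau\rfloor$ modulo $d$. Windows of one color share no sample time, and hence no state. We call them disjoint. By (E$_{d(J+2m)}$), each $\alpha\ne\alpha_0$ and each $a\ne0$ excites $J+2m$ disjoint windows. It suffices to show that at most $2m$ of these fail to count toward (G) or (L).

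There are finitely many sets of $2m+1$ disjoint windows, so fix one, $\cK$. Let $Z$ be the set of its $d(2m+1)$ states $x_{k,j}$.

\emph{Step 5: condition} (G). Suppose $\alpha$ excites every $k\in\cK$, and yet $\Phi_\alpha(y_k)=z_k$ for some points $y_k$. With $y_{k,j}=\varphi_\alpha^{j\tau}y_k$, this reads
\begin{equation}\label{eq:edges}
h(y_{k,j})=h(x_{k,j}),\qquad k\in\cK,\quad 0\le j<d .
\end{equation}
Call $k$ \emph{pinned} if $y_{k,j}=x$ for some $j$ and some $x\in Z$, and \emph{free} otherwise. For a pinned window, $y_k=\varphi_\alpha^{-j\tau}x$ is a $C^1$ function of $\alpha$.

Keep all $d$ equations of each free window. For each pinned window keep one equation with $y_{k,j}\ne x_{k,j}$. Such an equation exists, because excitation forbids equality for both $j=0$ and $j=1$. There are finitely many patterns of pins and kept equations. Fix one, with $f$ free windows. Its unknowns are $\alpha$ and the free $y_k$, which range over a subset of $\R^{m+fn}$.

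To find the rank, draw an edge from $x_{k,j}$ to $y_{k,j}$ for each kept equation. This graph has no loops, and each vertex has at most one outgoing edge. So every cycle of the underlying undirected multigraph is a directed cycle, has at least two edges, and is disjoint from the other cycles. An edge of a free window ends outside $Z$, at a vertex with no outgoing edge, and so lies on no cycle.

Deleting one edge from each cycle thus leaves a forest with all the free edges and at least half of the pinned ones. The differences of point evaluations along the edges of a forest are linearly independent. Hence the rank is at least
\[
fd+\frac{2m+1-f}{2}\ \ge\ fn+f+\frac{2m+1-f}{2}\ >\ fn+m .
\]
By Lemma \ref{lem:null}, for almost every $P$ there is no such solution of \eqref{eq:edges}.

\emph{Step 6: condition} (L). Suppose $a$ excites every $k\in\cK$, and yet there are $w_k\in\R^n$ with
\[
\nabla h(x_{k,j})\cdot\xi_{k,j}=0,\qquad
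\xi_{k,j}=D_x\varphi^{j\tau}_{\alpha_0}(x_k)w_k+\partial_\alpha\varphi^{j\tau}_{\alpha_0}(x_k)a ,
\]
for all $k\in\cK$ and $j<d$. Now call $k$ pinned if some $\xi_{k,j}$ vanishes. In that case $w_k$ is a linear function of $a$. By excitation, $\xi_{k,0}$ and $\xi_{k,1}$ do not both vanish.

The gradients of $P$ on $Z$ are arbitrary, so the rank is the number of nonzero $\xi_{k,j}$. For a pattern with $f$ free windows, this is at least $fd+(2m+1-f)>fn+m$, while there are $m+fn$ unknowns. Lemma \ref{lem:null} again excludes almost every $P$. With Steps 1 and 4, this proves (b).
\end{proof}

\subsection{Proof of Proposition \ref{prop:excite}}\label{app:excite}

\begin{proof}
For unit vectors $a$ and $r\ge0$ with $\alpha_0+ra\in A$, put
\[
g_{r,a}(t)=\int_0^1\partial_\alpha F(x(t),\alpha_0+ura)\,a\,du .
\]
This is $(F(x(t),\alpha_0+ra)-F(x(t),\alpha_0))/r$ if $r>0$, and $\partial_\alpha F(x(t),\alpha_0)a$ if $r=0$. These functions form a compact subset of $C([0,T];\R^n)$, which by (I) does not contain zero. So there are $c,\Delta_0>0$ such that each has norm at least $2c$ on some closed interval of length $\Delta_0$.

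By the variational equation, $\tau^{-1}\partial_\alpha\varphi^\tau_\alpha(x)\to\partial_\alpha F(x,\alpha)$ uniformly on compact sets as $\tau\to0$. For $\tau\le\tau_0$, replacing $F$ by $\varphi^\tau_\alpha/\tau$ therefore changes each $g_{r,a}$ by at most $c$. Every window starting in the corresponding interval is then excited by $\alpha_0+ra$ if $r>0$, and by $a$ if $r=0$. The interval contains at least $J$ multiples of $\Delta t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}\label{app:rate}

\begin{proof}
Let $q_k^i\in\cM$ be the $k$th labeled window of trajectory $i$. The test trajectory has index $i=0$, so $q_k^0=(z_k,\alpha_0)$. Put $\cR g=g-\cE_\cS g$.

\emph{Step 1: functions vanishing on the training set are small on the test set.} We use the leave-one-out argument of \cite{hlw}. Fix $k$ and $\delta\le1$. The window $q_k^i$ is a Lipschitz function of the initial state and parameter on the support of $\pi$. So its range can be split into at most $C\delta^{-D}$ Borel cells of diameter at most $\delta$.

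Regard evaluation at $q_k^i$ as a functional on the polynomials of degree below $s$, a space of dimension $R$. Call $i\in\{0,\dots,K\}$ \emph{exposed} if its functional is not a combination, with coefficients in $[-1,1]$, of those of at most $R$ other indices in its cell. Among the functionals of a cell, choose a basis of their span with maximal volume. By Cramer's rule, only members of this basis can be exposed. Each cell therefore has at most $R$ exposed indices. By exchangeability, $0$ is exposed with probability at most $CR\delta^{-D}/(K+1)$.

Set $\delta=C_1K^{-1/D}$. For large $C_1$, the event $\mathcal D$ that $0$ is exposed for no $k$ has probability at least $1-\eta/4$. On $\mathcal D$,
\begin{equation}\label{eq:loo}
\|g(q_k^0)\|\le C\|g\|_{C^s}\delta^s
\quad\text{whenever $g$ vanishes at the points of $\cS$ within $\delta$ of $q_k^0$.}
\end{equation}
Indeed, the Taylor polynomial of $g$ at $q_k^0$ of degree $s-1$ is $O(\|g\|_{C^s}\delta^s)$ at those points. Its value at $q_k^0$ is a combination of at most $R$ of these values, with coefficients in $[-1,1]$.

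We may assume $\delta\le1/B$. The finitely many other $K$ are covered by enlarging the final constant, since $A$ is bounded.

\emph{Step 2: prediction error.} Call the test trajectory $B$-good if, for each $k$, some $G_k$ with $C_E\|G_k\|_{C^s}\le B$ gives the velocity of every labeled window within $2/B$ of $q_k^0$. Let $\Omega_B$ be the interior of the set of $B$-good initial states and parameters. These sets increase with $B$, and by Lemma \ref{lem:probe}(ii) their union has full measure. Take any $B$ with $\pi(\Omega_B)\ge1-\eta/4$.

Suppose the test trajectory is in $\Omega_B$ and $\chi_j(q_k^0)\ne0$. Then $U_j$ contains the ball of radius $1/B$ about $q_k^0$ and lies in the ball of radius $2/B$. So $f_j=\cE_{\cS\cap U_j}G_k$. On $\mathcal D$, applying \eqref{eq:loo} to $f_j-G_k$ gives $\|f_j(q_k^0)-v_k\|\le CB\delta^s$.

Choose $L_0$ with $\Prob(\|W\|_{C^s}>L_0)\le\eta/4$. The function $\cR W$ vanishes on $\cS$ and has norm at most $(1+C_E)\|W\|_{C^s}$, so \eqref{eq:loo} applies to it too. The $C^1$ norm of $\sum_j\chi_jf_j$ is bounded in terms of $B$. Hence there is $L\ge1$, independent of $K$, such that on the event $\mathcal G=\Omega_B\cap\mathcal D\cap\{\|W\|_{C^s}\le L_0\}$,
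\[
\ell\text{ is $L$-Lipschitz}\qquad\text{and}\qquad\ell(\alpha_0)\le\varepsilon:=L\delta^s .
\]

\emph{Step 3: variance at wrong parameters.} Condition on all trajectories, and suppose $\mathcal D$ holds. The functions $\psi_i$ of Lemma \ref{lem:probe}(i) are now only $C^s$ and need not lie in $H$. We use the linearity of $\cR$ to replace them.

Choose $\tilde\psi_i\in C_c^\infty$ with $\|\tilde\psi_i-\psi_i\|_{C^s}\le\zeta$. Since $\psi_i$ vanishes on $\cS$, we have $\cR\psi_i=\psi_i$. Thus $\cR\tilde\psi_i-\psi_i=\cR(\tilde\psi_i-\psi_i)$. This function vanishes on $\cS$ and has norm at most $(1+C_E)\zeta$. By \eqref{eq:loo} and its Lipschitz bound,
\[
|(\cR\tilde\psi_i-\psi_i)(z_k,\alpha)|\le C\zeta\,(\delta^s+\|\alpha-\alpha_0\|).
\]
For small $\zeta$, it follows that \eqref{eq:probe} holds for the functions $\cR\tilde\psi_i$, with $c/2$ in place of $c$, whenever $\|\alpha-\alpha_0\|>\delta^s$. Both $\zeta$ and the $\tilde\psi_i$ can be chosen depending on the test trajectory only.

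Apply the unconditional part of Lemma \ref{lem:var} to $\mu(g)=\sum_{k\in\cK}b_k(\cR g)(z_k,\alpha)$, which is a finite combination of point evaluations. As $F_\theta-\cR W$ is now deterministic, the hypothesis of Lemma \ref{lem:cover} holds with $r_0=\delta^s\le\varepsilon$, and with a constant independent of $K$ and $\cS$.

\emph{Step 4: conclusion.} By Steps 2 and 3, for almost every test trajectory,
\[
\sup_K\ \Prob\big(\mathcal G,\ \rad(\varepsilon)>\lambda\varepsilon\ \big|\ \text{test trajectory}\big)\longrightarrow0\qquad\text{as }\lambda\to\infty,
\]
where the supremum is over $K$ with $\delta\le1/B$. By bounded convergence, one $\lambda$ makes the unconditional probability at most $\eta/4$ for all such $K$. Since $\Prob(\mathcal G)\ge1-3\eta/4$, with probability at least $1-\eta$ every minimizer lies within $\lambda LC_1^sK^{-s/D}$ of $\alpha_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

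\begin{proof}
We hide a noiseless regression problem in the labels and use the classical random-sign construction.

Let $b$ be a $C^s$ function of $(w,\beta)\in\R^{D-m}\times\R^m$, supported in $[1,2]^D$, with $\|\nabla b\|\le1/2$. The map $(w,\beta)\mapsto(w,\beta+b(w,\beta)e_1)$ is a $C^s$ diffeomorphism of $\R^D$. It fixes the complement of the cube, and so preserves the cube. Write its inverse as $(w,\alpha)\mapsto(w,\beta(w,\alpha))$, and consider
\[
\dot w=0,\qquad\dot y=\beta(w,\alpha),\qquad y(0)=0,\qquad A=[1,2]^m .
\]
Define $\pi$ by drawing $(w,\beta)$ uniformly from the cube. Observe the full state with $d=2$, and take $X$ large. Since $\beta(w,\cdot)$ is a diffeomorphism, (E$_N$) holds. Also $p=2D>m$, so Theorem \ref{thm:sep}(a) gives the hypotheses of Theorem \ref{thm:rate}. A trajectory reveals exactly $(w,\beta)$, and its label is $\beta+b(w,\beta)e_1$.

Choose $K_j\to\infty$ so that the numbers $\theta_j=\sqrt{a_{K_j}}$ have a small sum, and put $\delta_j=1/\lceil(2K_j)^{1/D}\rceil$. Let $\chi$ be smooth, supported in the open unit cube, and equal to one on a set of volume $1/2$. Divide $[1,2]^D$ into cells of side $\delta_j$ with lower corners $c$, and set
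\[
b=\sum_j\theta_j\delta_j^s\sum_c\sigma_{j,c}\,\chi\big((\,\cdot-c)/\delta_j\big),
\]
where the $\sigma_{j,c}$ are independent uniform signs. The $j$th term has $C^s$ norm at most $\theta_j\|\chi\|_{C^s}$, so $b$ is admissible for every choice of signs.

Take $K=K_j$. With probability $1/2$, the test point lies where the bump of its cell equals one. Given the test point, this cell contains no training point with probability at least $1-K_j\delta_j^D\ge1/2$. When both happen, flipping the sign of the cell leaves all data unchanged and moves $\alpha_0$ by $2\theta_j\delta_j^s$. Averaged over the signs, the error is therefore at least $\theta_j\delta_j^s$ with probability at least $1/8$.

For large $j$ we have $\theta_j\delta_j^s>a_{K_j}K_j^{-s/D}$. The reverse Fatou lemma now gives one choice of signs for which the limit superior is at least $1/8$.
\end{proof}

\end{document}
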